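# Avoiding Strict Saddle Points with a Modified Sufficient Descent Polak–Ribière–Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Shi proved that their three-term Polak–Ribière–Polyak (PRP) method drives the gradient to zero under the Wolfe line search, provided that the level set is bounded and the gradient is Lipschitz continuous. The limit may be a saddle point. We replace an arbitrarily small fraction of their directions by slightly tilted negative gradients, following a deterministic rule. The new method keeps the sufficient descent and trust region properties and evaluates nothing outside its one line search per iteration. Under the same assumptions, and from every starting point, the following holds unless the method stops at an exact zero of the gradient. With arbitrary Wolfe steps, the gradients tend to zero and the iterates do not converge to a strict saddle point. For analytic objectives, they converge to a second-order stationary point. With the Armijo-type line search, or a Wolfe search with capped step size, no accumulation point is a strict saddle point. An example shows that this last statement fails without the cap. The results extend to the Hestenes–Stiefel (HS) and Liu–Storey (LS) versions. For Lipschitz Hessians and bounded step sizes, we also give an iteration bound for a randomized variant.

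## 1. Introduction

Consider the problem $\min\{f(x):x\in\mathbb R^n\}$, where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{1}$$

where $d_k$ combines the current gradient with the previous direction. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm.

Three rules for the step size $\alpha_k>0$ are considered. The *Wolfe line search* accepts any $\alpha_k$ with

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2}$$

where $0<\delta\le\sigma<1$. Implementations usually impose an upper bound $\bar\alpha$ on the step size [1]. The *capped Wolfe line search* accordingly requires $\alpha_k\le\bar\alpha$ and (2), but waives the second inequality when $\alpha_k=\bar\alpha$. The *Armijo-type line search* takes the largest $\alpha_k\in\{\rho,\rho^2,\dots\}$ such that

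$$f_{k+1}\le f_k-\delta\alpha_k^2\|d_k\|^2, \tag{3}$$

where $0<\rho,\delta<1$.

Powell [2] showed that the classical PRP method can fail on nonconvex functions. Gilbert and Nocedal [3] restored convergence by truncating its parameter at zero. Zhang, Zhou and Li [4] introduced a three-term PRP direction that is a descent direction for every line search. Wu [5] and Zheng and Shi [6] modified this direction so as to control its length. The ZPRP method of [6] uses $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|g_{k-1}\|^2\}},\qquad \mu>0. \tag{4}$$

It has the sufficient descent and trust region properties

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|,\qquad C=1+2/\mu. \tag{5}$$

Under Assumption 1 below, the main theorem of [6] gives $\lim\|g_k\|=0$ for the Wolfe line search. A second theorem gives $\liminf\|g_k\|=0$ for (3).

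These conclusions are of first order. We call $\bar x$ a *strict saddle point* if $g(\bar x)=0$, $f$ is twice continuously differentiable near $\bar x$, and $\nabla^2f(\bar x)$ has a negative eigenvalue. The Hessian may be singular, and $\bar x$ need not be an isolated stationary point. The ZPRP method can converge to such a point (Example 1).

Several ways of avoiding strict saddle points are known. Stable manifold arguments cover almost every starting point for gradient descent with a fixed step [7,8], for the heavy-ball method [9], and for gradient descent with a modified Armijo rule [10]. They need a specified iteration map, whereas (2) only specifies a set of admissible steps. Additive noise gives guarantees that hold almost surely or with high probability [11,12], but it gives up descent. Deterministic guarantees are available for methods that compute directions of negative curvature [13,14] or poll the objective along a dense set of directions [15]. Those directions need not satisfy (5).

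We show that the conclusion of [6] can be raised to second order without leaving the scheme (1), (5). The proof has two parts.

1. Near a strict saddle point there is a cone of gradients that no step of the scheme can leave. Once the gradient is in this cone, it stays away from zero for as long as the iterates remain near the point.
2. A bounded number of slightly tilted gradient steps puts the gradient into the cone.

To our knowledge, this is the first saddle avoidance theorem for a conjugate gradient method that holds for every starting point and every choice of Wolfe steps. It concerns runs that do not terminate: if some $g_k$ is exactly zero, then (5) forces $d_k=0$ and the method stops.

Section 2 describes the method, and Section 3 proves the convergence theorems. Section 4 treats the HS and LS directions. Section 5 gives the iteration bound, and Section 6 gives examples that mark the limits of the results.

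## 2. The Tilted ZPRP Method and Its Properties

Fix $0<\theta\le\min\{1/2,\,2/\mu\}$. For a unit vector $\xi$, define the *tilted direction*

$$d_k=-g_k+\theta\|g_k\|\Big(\xi-\frac{g_k^T\xi}{\|g_k\|^2}\,g_k\Big). \tag{6}$$

Let $\zeta_1,\zeta_2,\dots$ be unit vectors such that every unit vector is the limit of a subsequence. For instance, one may enumerate and normalize the nonzero integer vectors. For an integer $i\ge1$, let $j(i)$ be the positive integer $j$ for which $i/2^{j-1}$ is an odd integer. The sequence $j(i)$ begins $1,2,1,3,1,2,1,4,\dots$ Dense directions are borrowed from direct search [15], and the schedule resembles the universal restart schedule of [16].

**Algorithm 1** (TZPRP method). Every iteration has the form (1). The method stops if $g_k=0$.

- **Step 0:** Choose $x_0\in\mathbb R^n$, an integer $K\ge1$ and a line search. Set $i:=1$.
- **Step 1:** Perform $K$ iterations with the ZPRP direction.
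- **Step 2:** Set $j:=j(i)$. At the current iterate $x_k$, set $\xi:=\zeta_j$ if $g_k^T\zeta_j\le0$, and $\xi:=-\zeta_j$ otherwise.
- **Step 3:** Keeping $\xi$ fixed, iterate with the direction (6) until $j$ such iterations have been made or the total length of their steps exceeds $1/j$.
- **Step 4:** Set $i:=i+1$ and return to Step 1.

We call one pass through Steps 1–4 a *round*, and the iterations of Step 3 a *probe of type $j$*. Since

$$\sum_{i=1}^Ij(i)=\sum_{l\ge0}\lfloor I/2^l\rfloor\le2I,$$

probes account for at most a fraction $2/(K+2)$ of the iterations made up to any time. All results below hold however large $K$ is and however small $\theta$ is.

**Lemma 1.** *The directions (4) and (6) satisfy (5). The direction (6) also satisfies $\|d_k\|\le2\|g_k\|$.*

**Proof of Lemma 1.** In both cases $d_k+g_k$ is orthogonal to $g_k$. Its norm is at most $(2/\mu)\|g_k\|$ for (4), as in [6], and at most $\theta\|g_k\|$ for (6). ☐

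## 3. Global Convergence of the TZPRP Method

We work under the assumptions of [6].

**Assumption 1.**

(i) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(ii) The gradient is Lipschitz continuous, with constant $L>0$, on a neighborhood $\mathcal N$ of $\Omega$.

The set $\Omega$ is then compact. We put $G=\max_\Omega\|g\|$. The next lemma collects standard line search estimates.

**Lemma 2.** *Let Assumption 1 hold, and consider (1) with any directions satisfying (5). For each of the three line searches there are constants $\alpha_*,c_1>0$, independent of the run, such that*

$$\alpha_k\ge\alpha_*,\qquad \|s_k\|\ge\alpha_*\|g_k\|,\qquad f_k-f_{k+1}\ge c_1\|g_k\|\|s_k\|. \tag{7}$$

*In particular, $\sum\|g_k\|^2<\infty$. For the capped Wolfe and Armijo-type line searches there is also $c_2>0$ such that*

$$f_k-f_{k+1}\ge c_2\|s_k\|^2. \tag{8}$$

**Proof of Lemma 2.** All iterates lie in $\Omega$. By (5), $\|d_k\|\ge\|g_k\|$, so the second inequality of (7) follows from the first.

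The second Wolfe inequality gives

$$(1-\sigma)\|g_k\|^2\le y_k^Td_k\le LC^2\alpha_k\|g_k\|^2.$$

Thus $\alpha_k\ge(1-\sigma)/(LC^2)$, or else $\alpha_k=\bar\alpha$. The first Wolfe inequality gives $c_1=\delta/C$. When $\alpha_k\le\bar\alpha$, it also gives $c_2=\delta/(C^2\bar\alpha)$.

For (3), choose $r_0>0$ such that $\mathcal N$ contains all points within distance $r_0$ of $\Omega$. If $\alpha_k<\rho$, then $t=\alpha_k/\rho$ was rejected. If $t\|d_k\|>r_0$, then $t>r_0/(CG)$. Otherwise,

$$-\delta t^2\|d_k\|^2<f(x_k+td_k)-f_k\le-t\|g_k\|^2+\tfrac L2t^2\|d_k\|^2,$$

so $t>1/((\delta+L/2)C^2)$. This yields $\alpha_*$, and we may take $c_1=\delta\alpha_*$ and $c_2=\delta$.

Finally, $f_k-f_{k+1}\ge c_1\alpha_*\|g_k\|^2$, and $f$ is bounded below on $\Omega$. ☐

The following lemma shows that a persistent tilt amplifies the gradient along a direction of negative curvature, whichever admissible steps are taken.

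**Lemma 3.** *In the setting of Lemma 2, suppose that iterations $b,\dots,m-1$ use (6) with the same $\xi$. Let $\lambda,\kappa>0$ and $\chi=\lambda\theta\kappa/4$. Let $v$ be a unit vector such that $v^Tg_b\le0$, $v^T\xi\ge\kappa$ and*

$$v^Ty_k\le-\lambda v^Ts_k+\chi\|s_k\|\qquad(b\le k<m). \tag{9}$$

*Then $a_k=-v^Tg_k$ is nondecreasing for $b\le k\le m$, and for $b<k\le m$,*

$$a_k\ge\chi\sum_{l=b}^{k-1}\|s_l\|,\qquad a_k\ge\chi\alpha_*\Big(1+\frac{\lambda\alpha_*}2\Big)^{k-b-1}\|g_b\|. \tag{10}$$

**Proof of Lemma 3.** We have $a_b\ge0$. If $a_k\ge0$, then (6) and Lemma 1 give

$$v^Td_k=a_k+\theta\|g_k\|v^T\xi+\theta a_k\frac{g_k^T\xi}{\|g_k\|}\ge\frac{a_k}2+\frac{\theta\kappa}2\|d_k\|.$$

By (9),

$$a_{k+1}=a_k-v^Ty_k\ge\Big(1+\frac{\lambda\alpha_k}2\Big)a_k+\chi\|s_k\|.$$

The assertions follow by induction and (7). ☐

Now fix a strict saddle point $\bar x\in\Omega$. Let $H=\nabla^2f(\bar x)$, let $H^\dagger$ be its pseudoinverse, and put $h=\|H^\dagger\|>0$. Let $Q=I-H^\dagger H$ be the orthogonal projector onto the kernel of $H$. Define

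$$\tau=\min\Big\{\frac1{4C},\frac{c_1}2\Big\},\qquad \omega=\frac{c_1\alpha_*}3,\qquad A=\frac{h+\omega}{\tau^2},\qquad B=2Ch,$$

and

$$V(z)=z^TH^\dagger z+A\|Qz\|^2-\omega\|z\|^2. \tag{11}$$

This quadratic form serves as an instability function in the sense of Chetaev [17]. We evaluate it at the gradient. Its second term handles the kernel of $H$, and its third term absorbs the errors caused by long steps.

Take any $\eta>0$ with

$$h\eta\le\frac1{4C},\qquad 2\eta B(3B+h+A)\le\omega. \tag{12}$$

Let $U$ be a closed ball centered at $\bar x$ on which $f$ is twice continuously differentiable and $\|\nabla^2f-H\|\le\eta$.

**Lemma 4.** *In the setting of Lemma 2, the following statements hold.*

*(a) If $x_k,x_{k+1}\in U$ and $\|Qg_k\|\le\tau\|g_k\|$, then*

$$\|s_k\|\le B(\|g_k\|+\|g_{k+1}\|),\qquad V(g_{k+1})\le V(g_k)-\omega\|g_k\|^2. \tag{13}$$

*(b) There is a constant $B'$ such that, if $V(g_p)<0$ and $x_p,\dots,x_m\in U$, then*

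$$(h+\omega)\|g_m\|^2\ge|V(g_p)|,\qquad \|x_m-x_p\|\le B'\|g_m\|. \tag{14}$$

**Proof of Lemma 4.** (a) Write $g=g_k$, $g_+=g_{k+1}$, $s=s_k$, $y=y_k$ and $S=\|g\|+\|g_+\|$. Then $y=Hs+e$ with $\|e\|\le\eta\|s\|$. Hence

$$s=Qs+H^\dagger(y-e),\qquad Qy=Qe. \tag{15}$$

By (5) and (15),

$$\frac{\|g\|\|s\|}C\le-g^Ts\le\tau\|g\|\|s\|+h\|g\|\big(\|y\|+\eta\|s\|\big).$$

Since $\tau+h\eta\le1/(2C)$, we obtain $\|s\|\le B\|y\|\le BS$.

Taylor's formula gives $f_{k+1}-f_k\ge g^Ts+\frac12s^THs-\frac\eta2\|s\|^2$. Together with (7), this yields

$$(g+g_+)^Ts=2g^Ts+s^THs+e^Ts\le-2c_1\|g\|\|s\|+2\eta\|s\|^2.$$

Using (15), then $\tau\le c_1/2$ and $\alpha_*\|g\|\le\|s\|\le BS$, we get

$$
\begin{aligned}
g_+^TH^\dagger g_+-g^TH^\dagger g
&=(g+g_+)^TH^\dagger y\\
&=(g+g_+)^Ts-(2Qg+Qe)^Ts+(g+g_+)^TH^\dagger e\\
&\le-2(c_1-\tau)\|g\|\|s\|+3\eta\|s\|^2+h\eta S\|s\|\\
&\le-3\omega\|g\|^2+\eta B(3B+h)S^2.
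\end{aligned}
$$

Moreover,

$$\|Qg_+\|^2-\|Qg\|^2=(g+g_+)^TQe\le\eta BS^2.$$

By (12), $\eta B(3B+h+A)S^2\le\omega(\|g\|^2+\|g_+\|^2)$. Therefore

$$V(g_+)-V(g)\le-3\omega\|g\|^2+\omega\big(\|g\|^2+\|g_+\|^2\big)-\omega\big(\|g_+\|^2-\|g\|^2\big)=-\omega\|g\|^2.$$

(b) We have $V(z)\ge A\|Qz\|^2-(h+\omega)\|z\|^2$. Thus $V(z)<0$ implies

$$\|Qz\|\le\tau\|z\|\qquad\text{and}\qquad |V(z)|\le(h+\omega)\|z\|^2.$$

Put $w_k=-V(g_k)$ and $\nu=(1+\omega/(h+\omega))^{-1/2}<1$. By induction, part (a) applies for $p\le k<m$ and gives

$$w_{k+1}\ge w_k+\omega\|g_k\|^2\ge\nu^{-2}w_k>0.$$

Hence $w_p\le w_m\le(h+\omega)\|g_m\|^2$, which is the first inequality of (14). For $p\le k<m$ we also have

$$\omega\|g_k\|^2\le w_{k+1}\le\nu^{2(m-k-1)}(h+\omega)\|g_m\|^2.$$

Summing the first inequality of (13) now gives the second inequality of (14), with

$$B'=2B\Big(1+\frac{\sqrt{1+h/\omega}}{1-\nu}\Big).\qquad ☐$$

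Lemma 4 applies to all directions satisfying (5). Once $V(g_k)<0$, later ZPRP steps inside $U$ cannot undo this inequality. We next show that a probe of bounded length brings it about, however small the gradient is.

Let $-\lambda<0$ be the smallest eigenvalue of $H$, and put $\chi=\lambda\theta/4$. In addition to (12), require

$$\eta\le\tau\chi/2, \tag{16}$$

and choose $U$ accordingly.

**Lemma 5.** *There is an integer $J$ with the following property. Suppose that iterations $b,\dots,b+J-1$ use (6) with the same $\xi$, where $g_b^T\xi\le0$ and $\|H\xi+\lambda\xi\|\le\eta$. If $x_b,\dots,x_{b+J}\in U$, then $V(g_{b+J})<0$.*

**Proof of Lemma 5.** Choose positive integers $J_1,J_2$ such that

$$\chi\alpha_*\Big(1+\frac{\lambda\alpha_*}2\Big)^{J_1-1}\ge\frac2\tau,\qquad \omega J_2>(h+A)\Big(1+\frac L\chi\Big)^2,$$

and let $J=J_1+J_2$. For the iterations in question,

$$\xi^Ty_k\le(H\xi)^Ts_k+\eta\|s_k\|\le-\lambda\xi^Ts_k+2\eta\|s_k\|.$$

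Since $2\eta\le\chi$, Lemma 3 applies with $v=\xi$ and $\kappa=1$.

Let $p=b+J_1$ and $p\le k\le b+J$. By (10), $\|g_b\|\le\tau a_k/2$ and $\sum_{l=b}^{k-1}\|s_l\|\le a_k/\chi$. Since $\|Qy_l\|\le\eta\|s_l\|$, (16) gives

$$\|Qg_k\|\le\|g_b\|+\eta a_k/\chi\le\tau a_k\le\tau\|g_k\|.$$

By Lemma 4(a), each of the last $J_2$ iterations lowers $V$ by at least $\omega\|g_k\|^2\ge\omega a_p^2>0$.

On the other hand, $\|g_p\|\le\|g_b\|+La_p/\chi\le(1+L/\chi)a_p$. Therefore

$$V(g_{b+J})\le\big[(h+A)(1+L/\chi)^2-\omega J_2\big]a_p^2<0.\qquad ☐$$

We can now treat the Wolfe line search.

**Theorem 1.** *Let Assumption 1 hold, and let Algorithm 1 generate an infinite sequence with arbitrary step sizes satisfying (2). Then:*

*(i) $\lim_{k\to\infty}\|g_k\|=0$;*

*(ii) $\{x_k\}$ does not converge to a strict saddle point;*

*(iii) if $\|s_k\|\to0$, no accumulation point of $\{x_k\}$ is a strict saddle point.*

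**Proof of Theorem 1.** Lemma 2 gives (i), and (iii) implies (ii). To prove (iii), suppose that $\|s_k\|\to0$ and that a strict saddle point $\bar x$ is an accumulation point. Take $\eta$, $U$, $B'$ and $J$ as above, and let $r$ be the radius of $U$. By the choice of $\{\zeta_j\}$, we can fix $j\ge J$ with

$$\|H\zeta_j+\lambda\zeta_j\|\le\eta.$$

Put $\varepsilon_k=\sup_{l\ge k}\|s_l\|$. A probe of any type $j'$ that starts at or after iteration $k$ has total step length at most

$$\min\{j'\varepsilon_k,\ 1/j'+\varepsilon_k\}\le\sqrt{\varepsilon_k}+\varepsilon_k.$$

Hence the total step length of round $i$ tends to zero as $i\to\infty$. We can therefore choose an iteration $k$, belonging to some round $i$, such that the rounds $i,\dots,i+2^j$ together have step length at most $r/6$, and

$$\|x_k-\bar x\|\le\frac r6,\qquad \varepsilon_k\le\min\Big\{\frac r3,\frac1{j^2}\Big\},\qquad B'\sup_{l\ge k}\|g_l\|\le\frac r3. \tag{17}$$

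One of the integers $i+1,\dots,i+2^j$ is congruent to $2^{j-1}$ modulo $2^j$. The probe of that round has type $j$. Let it start at iteration $b>k$. Because $j\varepsilon_k\le1/j$, it runs for all $j\ge J$ iterations, and all its points lie within $r/3$ of $\bar x$. Step 2 ensures $g_b^T\xi\le0$. Lemma 5 thus gives $V(g_p)<0$ for $p=b+J$.

Suppose that $x_p,\dots,x_m\in U$. By (14) and (17),

$$\|x_{m+1}-\bar x\|\le\|x_p-\bar x\|+B'\|g_m\|+\|s_m\|\le r.$$

By induction, $x_m\in U$ for every $m\ge p$. Then (14) gives $\|g_m\|^2\ge|V(g_p)|/(h+\omega)>0$ for every $m\ge p$, which contradicts (i). ☐

The hypothesis in (iii) is automatic when an accumulation point $\bar x$ satisfies a Łojasiewicz inequality:

$$|f(x)-f(\bar x)|^q\le c\|g(x)\|\quad\text{near }\bar x,\qquad\text{for some }c>0,\ 0<q<1. \tag{18}$$

This inequality holds at every point of a real analytic function [18]. By Taylor's formula, it also holds with $q=1/2$ at every stationary point with nonsingular Hessian.

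**Corollary 1.** *In the setting of Theorem 1, no strict saddle point satisfying (18) is an accumulation point. If $f$ is real analytic, then $\{x_k\}$ converges to a stationary point with positive semidefinite Hessian. If $f$ is twice continuously differentiable and all its stationary points in $\Omega$ have nonsingular Hessians, then $\{x_k\}$ converges to a strict local minimizer.*

**Proof of Corollary 1.** We use the argument of Absil, Mahony and Andrews [19]. Let (18) hold at an accumulation point $\bar x$. The numbers $u_k=f_k-f(\bar x)$ are positive and decrease to zero. While $x_k$ lies in the neighborhood where (18) holds, (7) and the concavity of $t^{1-q}$ give

$$\|s_k\|\le\frac c{c_1}\,\frac{u_k-u_{k+1}}{u_k^q}\le\frac c{c_1(1-q)}\big(u_k^{1-q}-u_{k+1}^{1-q}\big).$$

Sum this inequality, starting from an iterate close enough to $\bar x$. All later iterates then remain in the neighborhood, and $\sum\|s_k\|<\infty$. Hence $x_k\to\bar x$, and Theorem 1(ii) applies. The last two assertions follow because an accumulation point exists and is stationary. ☐

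For the other two line searches, no additional hypothesis is needed.

**Theorem 2.** *Let Assumption 1 hold, and let Algorithm 1 generate an infinite sequence with the capped Wolfe or the Armijo-type line search. Then $\lim\|g_k\|=0$, and no accumulation point is a strict saddle point. In particular, if $f$ is twice continuously differentiable near $\Omega$, then*

$$\lim_{k\to\infty}\|g_k\|=0,\qquad \liminf_{k\to\infty}\lambda_{\min}\big(\nabla^2f(x_k)\big)\ge0. \tag{19}$$

**Proof of Theorem 2.** By (8), $\|s_k\|\to0$. The proof of Theorem 1 uses the line search only through (7), so it applies unchanged. Compactness of $\Omega$ and continuity of the Hessian then give (19). ☐

## 4. Extension to the HS and LS Directions

The ZHS and ZLS directions of [6] are obtained from (4) by replacing $\|g_{k-1}\|^2$ with $d_{k-1}^Ty_{k-1}$ and $-g_{k-1}^Td_{k-1}$, respectively. We set $d_k=-g_k$ if $y_{k-1}=0$.

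**Theorem 3.** *Theorems 1 and 2 and Corollary 1 remain valid when Step 1 of Algorithm 1 uses the ZHS direction, the ZLS direction, or any other directions satisfying (5).*

**Proof of Theorem 3.** Section 3 uses no property of the directions in Step 1 except (5). The ZHS and ZLS directions have the same numerator as (4) and a denominator of at least $\mu\|d_{k-1}\|\|y_{k-1}\|$. Hence they satisfy (5), as in Lemma 1. ☐

## 5. An Iteration Bound for a Randomized Variant

Algorithm 1 waits for some $\zeta_j$ to come close to an eigenvector, which may take a very long time. Lemma 3 needs much less: a correlation of order $n^{-1/2}$ with the right sign. A random vector has this property with constant probability.

**Algorithm 2.** Choose $x_0$, a tolerance $\epsilon>0$ and an integer $m\ge1$. Repeat the following until $g_k=0$.

- If $\|g_k\|>\epsilon$, perform one iteration with the ZPRP direction.
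- Otherwise, draw $\xi$ uniformly from the unit sphere, independently of the past, and perform a probe of $m$ iterations with the direction (6).

The step sizes may depend measurably on all vectors drawn so far.

**Theorem 4.** *Let Assumption 1 hold, let $\nabla^2f$ be Lipschitz continuous on $\mathbb R^n$ with constant $M>0$, and put $\Delta=f_0-\min f$. Run Algorithm 2 with the capped Wolfe or the Armijo-type line search. Let $\gamma>0$ and $0<\epsilon_0\le\epsilon$, and suppose that*

$$\frac{\gamma\theta\alpha_*\epsilon_0}{8\sqrt n}\Big(1+\frac{\gamma\alpha_*}2\Big)^{m-1}>G. \tag{20}$$

*Let $k^*$ be the first index $k$ at which either*

$$\|g_k\|\le\epsilon\quad\text{and}\quad\lambda_{\min}\big(\nabla^2f(x_k)\big)>-\gamma,$$

*or $\|g_k\|<\epsilon_0$. Then*

$$\mathbb E\,k^*\le\frac{\Delta}{c_1\alpha_*\epsilon^2}+\frac{32m}3\Big(1+\frac{64\,nmM^2\Delta}{c_2\theta^2\gamma^2}\Big). \tag{21}$$

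**Proof of Theorem 4.** By (7), the first term of (21) bounds the number of ZPRP iterations.

Consider a probe starting at $b<k^*$. Then $\|g_b\|\ge\epsilon_0$, and $\nabla^2f(x_b)$ has a unit eigenvector $v$ with eigenvalue $-\lambda\le-\gamma$. Orient $v$ so that $v^Tg_b\le0$. Call the probe *favorable* if $v^T\xi\ge\kappa:=1/(2\sqrt n)$.

Given the past, $Z=(v^T\xi)^2$ has mean $1/n$ and second moment $3/(n(n+2))$. The Paley–Zygmund inequality gives

$$\mathbb P\Big(Z\ge\frac1{4n}\Big)\ge\frac9{16}\cdot\frac13.$$

By symmetry, the probe is favorable with conditional probability at least $3/32$.

Put $r=\gamma\theta/(8M\sqrt n)$. Suppose that a completed favorable probe stays within distance $r$ of $x_b$. Then (9) holds, because $Mr\le\lambda\theta\kappa/4$. By (10) and (20), $\|g_{b+m}\|>G$, which is impossible. Hence the total step length of the probe exceeds $r$. By (8) and the Cauchy–Schwarz inequality, the probe lowers $f$ by at least $c_2r^2/m$.

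At most one probe is interrupted by termination. So at most $1+m\Delta/(c_2r^2)$ favorable probes start before $k^*$. The expected number of all probes starting before $k^*$ is at most $32/3$ times this number, and each has at most $m$ iterations. This gives (21). ☐

For $\gamma,\epsilon\le1$, with the other constants fixed, the smallest $m$ allowed by (20) yields

$$\mathbb E\,k^*=O\Big(\epsilon^{-2}+n\gamma^{-4}\log^2\frac{2n}{\gamma\epsilon_0}\Big).$$

A threshold such as $\epsilon_0$ is unavoidable. Under (5) we have $\|g_{k+1}\|\le(1+LC\alpha_k)\|g_k\|$. With bounded step sizes, a method started very near a saddle point therefore needs at least a constant multiple of $\log(1/\|g_0\|)$ iterations to leave it.

For $\gamma=\sqrt\epsilon$, and up to logarithms, our bound is larger by a factor $n$ than the bound for perturbed gradient descent [12]. That method uses a fixed step size and is not a descent method.

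## 6. Examples

**Example 1** (the ZPRP method needs a modification). Let $f(u,w)=\frac12u^2+\frac14(w^2-1)^2$ and $x_0=(1,0)$. On the axis $w=0$, formula (4) gives $d_k=-g_k$, and $\alpha_k=1-\sigma$ satisfies (2). The ZPRP iterates $x_k=(\sigma^k,0)$ converge to the strict saddle point $(0,0)$.

**Example 2** (the hypothesis in Theorem 1(iii) cannot be dropped). For $n=2$ and any parameters of Algorithm 1, we construct a $C^\infty$ function satisfying Assumption 1, together with Wolfe steps, for which *every* accumulation point is a strict saddle point.

Let $\Gamma$ be the unit circle. Let $F$ be a smooth coercive function equal to $-(\|x\|-1)^2$ near $\Gamma$. We set

$$f=F+\sum_{k\ge0}b_k,\qquad b_k(x)=\psi_k(x)\big(\varphi_k+g_k^T(x-x_k)\big),$$

with all $x_k\in\Gamma$. Choose $x_0\in\Gamma$ freely, and define the remaining data recursively.

Suppose that $x_k$ lies outside the closed discs $D_0,\dots,D_{k-1}$ already chosen. Take a closed disc $D_k$ centered at $x_k$, disjoint from them, that meets $\Gamma$ in an arc of length at most $2^{-k-1}$. Let $\psi_k$ be smooth, supported in $D_k$ and equal to $1$ near $x_k$. Choose $\varphi_k,t_k>0$ with $t_k\le\varphi_k/4$ and, if $k\ge1$,

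$$\varphi_k\le\varphi_{k-1}/2,\qquad t_k\le\sigma t_{k-1}/C.$$

Take them so small that, for every vector $g_k$ of norm $t_k$, all derivatives of $b_k$ of orders $0,\dots,k+2$ have norm at most $2^{-k-1}$.

It remains to choose $g_k$ on the circle of radius $t_k$. There are two cases.

- If iteration $k$ does not start a probe, then $d_k$ depends continuously on $g_k$ and makes an acute angle with $-g_k$. The induced map of circles has degree one, so $d_k$ can be given any direction.
- If iteration $k$ starts a probe, the dependence is continuous on each of two half-circles, and the angle between $d_k$ and $-g_k$ is less than $\theta$. The directions that cannot be attained then have total angular measure at most $4\theta\le2$.

The rays from $x_k$ that meet $\Gamma$ again have angular measure $\pi$. By the inscribed angle theorem, those meeting it again in $D_0\cup\dots\cup D_k$ have measure less than $1/2$. We can therefore choose $g_k$ so that the ray along $d_k$ meets $\Gamma$ at a point $x_{k+1}$ outside these discs.

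The series defining $f$ converges together with all its derivatives. We have $f(x_k)=\varphi_k$ and $g(x_k)=g_k$. Since $\|s_k\|\le2$,

$$f_{k+1}-f_k\le-2t_k\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le Ct_{k+1}t_k\le\sigma t_k^2,$$

so (2) holds. Every accumulation point lies on $\Gamma$ and is stationary. On $\Gamma$, the Hessian of $F$ has the eigenvalue $-2$, while the Hessian of $\sum b_k$ has norm at most $1$. Every accumulation point is thus a strict saddle point.

**Example 3** (local minimality cannot be guaranteed). Let $n=1$, $f(x)=x^3+x^4$ and $x_0>0$. Property (5) forces $d_k=-g_k$. Choose $x_{k+1}\in(0,x_k)$ with $f'(x_{k+1})=\sigma f'(x_k)$. Since $f'$ is increasing on $(0,\infty)$ and $\delta\le\sigma$, these steps satisfy (2). The iterates converge to $0$, which is not a local minimizer. So even for polynomials, no rule satisfying (5) can guarantee a local minimizer under arbitrary Wolfe steps.

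## 7. Conclusions

Tilting a small fraction of the search directions raises the convergence theory of the ZPRP, ZHS and ZLS methods from first to second order. Under Assumption 1, an infinite run with Wolfe steps never converges to a strict saddle point. With the capped Wolfe or Armijo-type line search, it has no such accumulation point. The results are theoretical, and no numerical experiments were carried out. We do not know whether the factor $n$ in Theorem 4 is necessary for methods that satisfy (5) and accept arbitrary capped Wolfe steps.

## References

1. Moré, J.J.; Thuente, D.J. Line search algorithms with guaranteed sufficient decrease. *ACM Trans. Math. Softw.* **1994**, 20, 286–307.
2. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics 1066; Springer, 1984; pp. 122–141.
3. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, 2, 21–42.
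4. Zhang, L.; Zhou, W.; Li, D.H. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **2006**, 26, 629–640.
5. Wu, Y. A modified three-term PRP conjugate gradient algorithm for optimization models. *J. Inequal. Appl.* **2017**, 2017, 97.
6. Zheng, X.; Shi, J. A modified sufficient descent Polak–Ribiére–Polyak type conjugate gradient method for unconstrained optimization problems. *Algorithms* **2018**, 11, 133.
7. Lee, J.D.; Simchowitz, M.; Jordan, M.I.; Recht, B. Gradient descent only converges to minimizers. In *Proceedings of COLT*, 2016.
8. Panageas, I.; Piliouras, G. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. In *Proceedings of ITCS*, 2017.
9. O'Neill, M.; Wright, S.J. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* **2019**, 176, 403–427.
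10. Muşat, A.-A.; Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv preprint, 2025.
11. Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **1990**, 18, 698–712.
12. Jin, C.; Ge, R.; Netrapalli, P.; Kakade, S.M.; Jordan, M.I. How to escape saddle points efficiently. In *Proceedings of ICML*, 2017.
13. Moré, J.J.; Sorensen, D.C. On the use of directions of negative curvature in a modified Newton method. *Math. Program.* **1979**, 16, 1–20.
14. Royer, C.W.; Wright, S.J. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM J. Optim.* **2018**, 28, 1448–1477.
15. Abramson, M.A.; Audet, C. Convergence of mesh adaptive direct search to second-order stationary points. *SIAM J. Optim.* **2006**, 17, 606–619.
16. Luby, M.; Sinclair, A.; Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.* **1993**, 47, 173–180.
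17. Chetaev, N.G. *The Stability of Motion*; Pergamon Press, 1961.
18. Łojasiewicz, S. *Ensembles semi-analytiques*; IHÉS lecture notes, 1965.
19. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, 16, 531–547.
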